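# A Short Proof of the Error Bound for Importance Sampling Surrogate Quantile Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem studied is the estimation of a quantile of $m(X)$ from $n$ evaluations of an expensive function $m:\mathbb R^d\to\mathbb R$, when the law of $X$ is known. Kohler and Tent (2016) combined a surrogate for $m$, an initial quantile estimate and importance sampling, and bounded the resulting error in terms of the local error of the surrogate. A short, self-contained proof of their bound is given, with the same estimate, assumptions and rate. The estimate is rewritten as the quantile of a stratified estimate of the distribution function of $m(X)$, and Markov's inequality is applied at two points.

*AMS classification:* Primary 62G05; secondary 62G30.

*Key words and phrases:* Quantile estimation, importance sampling, stratification, surrogate models, rate of convergence.

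## 1 Introduction

Consider a computer experiment with outcome
$$Y=m(X).$$
The input $X$ is a random vector in $\mathbb R^d$ which is cheap to simulate, while each call of $m:\mathbb R^d\to\mathbb R$ is expensive. Write $G(y)=\mathbf P\{m(X)\le y\}$ and fix $\alpha\in(0,1)$. The task is to estimate
$$q=\inf\{y\in\mathbb R: G(y)\ge\alpha\}$$
with a budget of $n$ calls. If $Y$ has a density which is continuous and positive at $q$, the sample quantile has an error of order $n^{-1/2}$.

Faster rates are possible if part of the budget is spent on a cheap approximation $m_n$ of $m$, called a surrogate. Enss et al. (2014) analyzed Monte Carlo quantiles of $m_n(X)$ under a condition which requires $m_n$ to be accurate only where $m$ is near $q$. Kohler et al. (2014) used the surrogate to steer further calls of $m$ towards that region, and obtained the rate $\log^{1.5}(n)/n$.

Kohler and Tent (2016) joined these two approaches. By their main result (Theorem 1 there), a surrogate with local error $\delta_n$ and an initial quantile estimate with error $\eta_n$ lead to an error of order
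$$\frac{\delta_n+\log(n)\cdot\eta_n}{\sqrt n}.$$
Their estimate is an empirical quantile of $m(Z)$, where $Z$ follows the importance sampling law. Its level $\hat\alpha$ is a quotient of Monte Carlo estimates and approximates an ideal level $\bar\alpha$. Their proof, the only one we know of, identifies $q$ with the $\bar\alpha$-quantile of $m(Z)$, compares this with the $\hat\alpha$-quantile, and compares that with its empirical version. This takes an eight-step lemma, two auxiliary lemmas, the Dvoretzky–Kiefer–Wolfowitz inequality, and the verification of four conditions, one of which is an error bound for the quotient $\hat\alpha$.

In this paper we clear the denominator of $\hat\alpha$ before bounding anything. The estimate then becomes the quantile, at the fixed level $\alpha$, of a function built from three relative frequencies, and it suffices to compare this function with $G$ at two deterministic points. The quantiles of $m(Z)$, the regularity of its distribution, the error of $\hat\alpha$, a lower bound on the size of its denominator and uniform deviation inequalities are then not needed.

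The ingredients have precedents. Stratifying according to a surrogate and inverting the stratified distribution function is the method of Cannamela, Garnier and Iooss (2008, Section 3), who treat fixed strata with known weights. Using the surrogate far from a threshold and the true model close to it is the hybrid method of Li and Xiu (2010). Locating an estimated quantile through values of the estimated distribution function at nearby points is classical; see Ghosh (1971) and, for variance reduction methods, Chu and Nakayama (2012). The pointwise inequalities in our first step condense those by which Kohler and Tent (2016) verify their conditions (24) and (25). Our contribution is to see that their estimate has the stratified form and that this removes the rest of their argument. No result of these papers is used in the proof.

We write $I_A$ for the indicator function of a set $A$ and $\mathbf P_X$ for the law of $X$. For nonnegative random variables $U_n$ and positive numbers $a_n$, the notation $U_n=O_{\mathbf P}(a_n)$ means
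$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbf P\{U_n>t\cdot a_n\}=0.$$

Section 2 defines the estimate and states the bound, and Section 3 proves it.

## 2 A general error bound

We recall the construction of Kohler and Tent (2016). Suppose that $X$ has a Lebesgue density $f$. A first stage spends at most $2\lceil n/3\rceil$ calls of $m$ on a measurable surrogate $m_n$ and an initial quantile estimate $\tilde q_n$. Let $\mathcal D_n$ denote the data from which these are computed. This leaves $n_3=n-2\lceil n/3\rceil$ calls for the second stage.

The accuracy of the first stage is described by compact sets $K_n\subseteq\mathbb R^d$ and numbers $\delta_n,\eta_n>0$ such that
$$|m_n(x)-m(x)|\le\frac{\delta_n}{2}+\frac12\cdot|m(x)-q|\qquad\text{for all }x\in K_n,\tag{1}$$
$$0<\frac{\mathbf P\{X\notin K_n\}}{\delta_n+\log(n)\cdot\eta_n}\to0\qquad(n\to\infty),\tag{2}$$
$$|\tilde q_n-q|=O_{\mathbf P}(\eta_n).\tag{3}$$

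Put $w_n=\log(n)\cdot\eta_n+2\delta_n$ and
$$
\begin{aligned}
A_n&=\{x\in K_n: m_n(x)<\tilde q_n-w_n\},& J_n&=\mathbf P_X(A_n),\\
S_n&=\{x\in K_n:|m_n(x)-\tilde q_n|\le w_n\}\cup(\mathbb R^d\setminus K_n),& c_n&=\mathbf P_X(S_n).
\end{aligned}
$$
By (2) we have $c_n>0$. The second stage uses two samples. Conditionally on $\mathcal D_n$, the variables $Z_1,\dots,Z_{n_3}$ are i.i.d. with density $I_{S_n}\cdot f/c_n$, and the variables $X_{n+1},\dots,X_{n+n_{\hat\alpha}}$ are i.i.d. with density $f$. From them we form the relative frequencies
$$
\hat G_n(y)=\frac1{n_3}\sum_{i=1}^{n_3}I_{\{m(Z_i)\le y\}},\qquad
\hat J_n=\frac1{n_{\hat\alpha}}\sum_{i=1}^{n_{\hat\alpha}}I_{A_n}(X_{n+i}),\qquad
\hat c_n=\frac1{n_{\hat\alpha}}\sum_{i=1}^{n_{\hat\alpha}}I_{S_n}(X_{n+i}).
$$
The importance sampling surrogate quantile estimate is
$$\hat q_n^{(IS)}=\inf\{y\in\mathbb R:\hat G_n(y)\ge\hat\alpha\},\qquad\text{where}\quad\hat\alpha=\frac{\alpha-\hat J_n}{\hat c_n}.\tag{4}$$
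The infimum is taken in $[-\infty,\infty]$. If $\hat c_n=0$, the estimate may be given any value.

**Theorem 1** (Kohler and Tent (2016)). *Suppose that $X$ has a Lebesgue density, that $m$ is measurable, and that $m(X)$ has a continuous density $g$ with $g(q)>0$. If (1), (2) and (3) hold with*
$$\delta_n\to0\quad\text{and}\quad\log(n)\cdot\eta_n\to0\qquad(n\to\infty),\tag{5}$$
*and if*
$$n_{\hat\alpha}\ge\frac{n}{(\delta_n+\eta_n)^2},\tag{6}$$
*then the estimate (4) satisfies*
$$\big|\hat q_n^{(IS)}-q\big|=O_{\mathbf P}\left(\frac{\delta_n+\log(n)\cdot\eta_n}{\sqrt n}\right).$$

**Remark 1.** We have made explicit that the additional values $X_{n+i}$ are independent of the first stage. Kohler and Tent (2016) use this when they bound $\hat J_n-J_n$ and $\hat c_n-c_n$ in the proof of their (38). No independence between the two second-stage samples is needed, so the $Z_i$ may be drawn from $X_{n+1},X_{n+2},\dots$ by rejection.

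**Remark 2.** The proof gives slightly more than is stated. The factor $\log(n)$ may be replaced throughout by any positive sequence tending to infinity, and (6) may be weakened to $n_{\hat\alpha}\ge n/w_n^2$. It also suffices that (1) holds with probability tending to one: add (1) to the definition of the event $E_n$ below.

## 3 Proof of Theorem 1

Define the nondecreasing function
$$\hat F_n(y)=\hat J_n+\hat c_n\cdot\hat G_n(y).$$
Clearing the denominator in (4) gives
$$\hat q_n^{(IS)}=\inf\{y\in\mathbb R:\hat F_n(y)\ge\alpha\}\qquad\text{whenever }\hat c_n>0.\tag{7}$$

By (3), the probability of the event
$$E_n=\{|\tilde q_n-q|\le\log(n)\cdot\eta_n/4\}$$
tends to one. We condition on $\mathcal D_n$, fix a value of it for which $E_n$ occurs, and write $\mathbf P^*$ and $\mathbf E^*$ for conditional probability and expectation. Below, "for large $n$" always refers to a threshold which does not depend on this value. Note that $w_n\to0$ by (5).

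*The first step* is to show that
$$G(y)=J_n+c_n\cdot\mathbf P^*\{m(Z_1)\le y\}\qquad\text{for }|y-q|\le w_n/2,\tag{8}$$
and that for large $n$
$$c_n\le6\,g(q)\cdot w_n.\tag{9}$$

For $x\in K_n$ put $u=m(x)-q$ and $v=m_n(x)-\tilde q_n$. By (1) and the definition of $E_n$,
$$|v-u|\le\frac{w_n}{4}+\frac{|u|}{2}.\tag{10}$$

If $|v|>w_n$, then (10) gives $w_n<w_n/4+3|u|/2$, that is, $|u|>w_n/2$. Now (10) gives $|v-u|<|u|$, so $u$ has the sign of $v$. Hence $m<q-w_n/2$ on $A_n$, and $m>q+w_n/2$ outside $A_n\cup S_n$. For $|y-q|\le w_n/2$, the set $\{m\le y\}$ is therefore the disjoint union of $A_n$ and $S_n\cap\{m\le y\}$. Applying $\mathbf P_X$ yields (8).

If $|v|\le w_n$, then (10) gives $|u|\le5w_n/4+|u|/2$, that is, $|u|\le5w_n/2$. By the continuity of $g$ and (2),
$$c_n\le\mathbf P\{|m(X)-q|\le5w_n/2\}+\mathbf P\{X\notin K_n\}=(5\,g(q)+o(1))\cdot w_n,$$
which yields (9).

*The second step* is to bound the error of $\hat F_n$ at a single point $y$ with $|y-q|\le w_n/2$. By (8) and $0\le\hat G_n\le1$,
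$$|\hat F_n(y)-G(y)|\le|\hat J_n-J_n|+|\hat c_n-c_n|+c_n\cdot\big|\hat G_n(y)-\mathbf P^*\{m(Z_1)\le y\}\big|.$$
A relative frequency in $k$ i.i.d. trials has variance at most $1/(4k)$, so its mean absolute error is at most $1/(2\sqrt k)$. For $n\ge16$ we have $n_3\ge(n-4)/3\ge n/4$, and (6) gives $n_{\hat\alpha}\ge n/w_n^2$. Together with (9), this shows that for large $n$
$$\mathbf E^*|\hat F_n(y)-G(y)|\le\frac1{\sqrt{n_{\hat\alpha}}}+\frac{c_n}{2\sqrt{n_3}}\le(1+6\,g(q))\cdot\frac{w_n}{\sqrt n}.\tag{11}$$

*The third step* is to apply (11) at two points. Fix $t>0$ and put $s_n=t\cdot w_n/\sqrt n$. For large $n$ we have $s_n\le w_n/2$ and, since $G(q)=\alpha$ and $G'(q)=g(q)>0$,
$$G(q-s_n)\le\alpha-\frac{g(q)\,s_n}{2},\qquad G(q+s_n)\ge\alpha+\frac{g(q)\,s_n}{2}.$$
If $|\hat F_n-G|<g(q)\,s_n/2$ at both points $q\pm s_n$, it follows that
$$\hat F_n(q-s_n)<\alpha<\hat F_n(q+s_n).$$
Then $\hat F_n$ is not constant, so $\hat c_n>0$, and (7) gives $|\hat q_n^{(IS)}-q|\le s_n$. Markov's inequality and (11) therefore imply, for large $n$,
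$$\mathbf P^*\big\{|\hat q_n^{(IS)}-q|>s_n\big\}\le2\cdot\frac{(1+6\,g(q))\cdot w_n/\sqrt n}{g(q)\,s_n/2}=\frac{24+4/g(q)}{t}.$$
Integrating over $E_n$ and using $\mathbf P(E_n)\to1$, we obtain
$$\limsup_{n\to\infty}\mathbf P\left\{|\hat q_n^{(IS)}-q|>t\cdot\frac{w_n}{\sqrt n}\right\}\le\frac{24+4/g(q)}{t}.$$
Since $w_n\le2\cdot(\delta_n+\log(n)\cdot\eta_n)$, letting $t\to\infty$ proves the theorem. □
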